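\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\veps}{\varepsilon}
\newcommand{\calD}{\mathcal D}
\newcommand{\calU}{\mathcal U}
\DeclareMathOperator{\Var}{Var}

\title{Exact Asymptotics of Wasserstein Identity Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein identity testing asks how many samples distinguish a known distribution $p$ from all distributions at Wasserstein distance at least $\veps$. Known results give the order of this number in the worst case, or under regularity assumptions.

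We determine it up to a factor $1+o(1)$ for every non-singular distribution on $[0,1]^d$, in every dimension $d\ge4$ and at every fixed error probability. The alternatives are unrestricted. The answer depends on $p$ through a single integral of the density $\rho$ of its absolutely continuous part. In the critical dimension four it is
\[
(1+o(1))\,\frac{z_\alpha}{\pi}\,\|\rho\|_{2/3}\,\frac{\sqrt{\ln(1/\veps)}}{\veps^2},
\]
and a Coulomb energy test is asymptotically minimax. For $d\ge5$ it is $(\beta_d(\alpha)+o(1))(\int\rho^{\frac{d-2}{d-1}})^{\frac{d-1}2}\veps^{-d/2}$, where $\beta_d(\alpha)$ is determined by a Poisson process of close pairs. The same formulas hold on compact Riemannian manifolds.
\end{abstract}

\noindent\textbf{Keywords:} Identity Testing, Wasserstein Distance, Instance Optimality, Sharp Minimax Asymptotics.

\section{Introduction}

Distribution testing studies how many independent samples reveal whether an unknown distribution has a given property. Its central problem is identity testing, where the property is equality to a known distribution $p$. For the $L_1$-distance the sample complexity is understood both in the worst case (Paninski, 2008) and for each individual $p$ (Valiant and Valiant, 2014; Zhang, 2026).

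On a continuous domain, $L_1$-testing is impossible without further assumptions. Deng, Li and Wu (2017) therefore proposed to use the Wasserstein distance, which in dual form is
\[
\mathrm W(p,q)=\sup\Big\{\int f\,d(q-p): f\text{ is $1$-Lipschitz}\Big\}.
\]

\begin{definition}[Sample Complexity]
For $0<\alpha<1/2$, let $n^*(p,\veps,\alpha)$ be the least $n$ for which some randomized tester, given $n$ samples from $q$,
\begin{itemize}
\item rejects with probability at most $\alpha$ when $q=p$;
\item accepts with probability at most $\alpha$ whenever $\mathrm W(p,q)\ge\veps$.
\end{itemize}
\end{definition}

Deng, Li and Wu bounded $n^*$ by chaining. They obtained $\tilde\Theta(\veps^{-\max\{2,d/2\}})$ for the uniform distribution on $[0,1]^d$, gave instance bounds under a doubling condition on $p$, and asked for instance-optimal bounds without that condition. Lee, Kim and Park (2026) removed the logarithms from the worst-case bound on the cube for $d\ne4$. For $d=4$ they showed that a logarithm is necessary, and they found the order under a bounded density assumption.

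We treat the whole nonparametric range $d\ge4$. We prove a limit theorem for $n^*$ that holds for every $p$, with no assumption on $q$.

\paragraph{Comparison with Learning} Several classical geometric problems obey limit laws in which a distribution enters through one integral of its density. Examples are the traveling salesman problem (Beardwood et al., 1959) and quantization (Graf and Luschgy, 2000). The learning error $\mathrm W(p,\hat p_n)$ has been studied in the same spirit (Dobri\'c and Yukich, 1995; Barthe and Bordenave, 2013). These results concern one explicit functional. The quantity $n^*$ is the value of a game between all testers and all alternatives, and we show that it obeys such a law too.

\paragraph{Beyond Chaining} Chaining pays for each scale separately. We use it only to discard the parts of the problem that are negligible. In dimension four all scales matter equally, and we combine them in one kernel. In higher dimensions only the scale $\veps$ matters, and the optimal tester looks at the boundedly many pairs of samples that are this close to each other.

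\subsection{Main Contributions}

For a finite measure $\nu$ whose absolutely continuous part has density $\rho$, put
\[
I(\nu)=\int\rho^{\frac{d-2}{d-1}}.
\]
Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{main}
Let $0<\alpha<1/2$, and let $p$ be any distribution on $[0,1]^d$ with the Euclidean metric.
\begin{itemize}
\item If $d=4$, then
\[
\lim_{\veps\to0}\frac{\veps^2\,n^*(p,\veps,\alpha)}{\sqrt{\ln(1/\veps)}}=\frac{z_\alpha}{\pi}\,I(p)^{3/2}.
\]
\item If $d\ge5$, there is $\beta_d(\alpha)\in(0,\infty)$, independent of $p$, such that
\[
\lim_{\veps\to0}\veps^{d/2}\,n^*(p,\veps,\alpha)=\beta_d(\alpha)\,I(p)^{(d-1)/2}.
\]
\end{itemize}
\end{theorem}

Thus the singular part of $p$ costs nothing to first order. By H\"older's inequality, the uniform distribution is the unique maximizer of the limit. For $d=4$ the factor $I(p)^{3/2}$ is the $2/3$-norm familiar from Valiant and Valiant (2014). The constant $\beta_d$ is identified in (\ref{beta}), but we do not have it in closed form.

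\begin{corollary}\label{manifold}
Theorem~\ref{main} holds, with the same constants, on every compact connected $d$-dimensional Riemannian manifold, where $\rho$ is the density with respect to volume.
\end{corollary}

\paragraph{Why Is Dimension Four Explicit?} The Wasserstein distance is at most a weighted $H^{-1}$ norm, by the Cauchy--Schwarz inequality. That inequality is tight only when the gradient of the potential has constant length. To hide from the $H^{-1}$ test, a perturbation must also spread its energy evenly over all scales and directions. We meet both requirements by cutting the cube into cells of random sizes and putting a single triangle wave of random frequency in each cell.

\subsection{Other Related Work}

Testing in earth mover's distance goes back to Do Ba et al.\ (2011). Exact minimax constants for $L_2$ separation under smoothness constraints are classical (Ermakov, 1990; Ingster and Suslina, 2003), and our second moment calculation follows Ingster's method. Gupta and Price (2022) found sharp constants for discrete uniformity testing. Balakrishnan and Wasserman (2019) found local rates for smooth densities in $L_1$.

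Tests based on Sobolev norms are due to Gin\'e (1975). The $H^{-1}$ bound on transport is standard in two-dimensional matching (Ambrosio et al., 2019; Bobkov and Ledoux, 2021), where Armegioiu et al.\ (2026) recently obtained exact asymptotics. We pass from a second moment to an exact risk by the projection argument of small subgraph conditioning (Janson, 1995). Reducing to step densities and using functions that vanish on cell boundaries are standard devices in the limit theorems cited above.

\section{Preliminary}

Let $X=[0,1]^d$, let $\calU$ be Lebesgue measure on $X$, and let $\calD_j$ be the partition into dyadic cubes of side $r_j=2^{-j}$. Fix $H>0$. For a signed measure $\theta$, write $\theta(f)=\int f\,d\theta$ and
\[
\|\theta\|=\sup\{\theta(f): f:\R^d\to[-H,H]\text{ is $1$-Lipschitz}\}.
\]
If $H\ge\sqrt d$, then $\mathrm W(p,q)=\|q-p\|$. Constants $C$ may depend on $d$ and $H$.

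We work with a Poisson sample. The null is a measure $\nu$ on $X$ with $\nu(X)\le2$. The tester sees a Poisson process of intensity $nq$, where $q$ is any finite measure on $X$. We always write $\theta=q-\nu$. We can \emph{certify} a statement about $q$ with error $\gamma$ if some test rejects $\nu$ with probability at most $\gamma$ and accepts each $q$ violating the statement with probability at most $\gamma$.

\begin{definition}[Testing Radius]
$R_n(\nu,\alpha)$ is the infimum of all $r$ such that $\|\theta\|<r$ can be certified with error $\alpha$.
\end{definition}

Put $L=\frac12\ln n$. Let $\delta_n=L^{1/4}n^{-1/2}$ if $d=4$, and $\delta_n=n^{-2/d}$ if $d\ge5$. We will prove Theorem~\ref{main} in the following form.

\begin{theorem}\label{poisson}
For $d\ge4$ there is a continuous function $c_d:(0,1/2)\to(0,\infty)$ such that, for every $H>0$ and every $\nu$ with $\nu(X)\le1$,
\begin{equation}\label{limit}
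\lim_{n\to\infty}R_n(\nu,\alpha)/\delta_n=c_d(\alpha)\,I(\nu)^{1-1/d}.
\end{equation}
Moreover, $c_4(\alpha)=\sqrt{z_\alpha/\pi}$.
\end{theorem}

\begin{lemma}\label{split}
We have $R_n(\nu_1,\alpha)\le R_n(\nu_1+\nu_2,\alpha)$ and
\[
R_n(\nu_1+\nu_2,\alpha_1+\alpha_2)\le R_n(\nu_1,\alpha_1)+R_n(\nu_2,\alpha_2).
\]
\end{lemma}

\begin{proof}
For the first claim, add an independent Poisson process of intensity $n\nu_2$ to the sample. For the second, send each point $x$ to the tester for $\nu_1$ with probability $\frac{d\nu_1}{d(\nu_1+\nu_2)}(x)$, and otherwise to the tester for $\nu_2$. Reject if either tester rejects.
\end{proof}

\paragraph{Linear statistics} Let $\Psi$ map $X$ into a Hilbert space, with $\|\Psi\|\le A$. The empirical estimate of $(\theta(X),\theta(\Psi))$ has mean square error at most $(1+A^2)(2+|\theta(X)|)/n$. By Chebyshev's inequality we can certify, with error $\gamma$, that
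\begin{equation}\label{linear}
|\theta(X)|+\|\theta(\Psi)\|\le C_{A,\gamma}\,n^{-1/2}.
\end{equation}

\paragraph{Kernel statistics} For such a $\Psi$, let $k(x,y)=\langle\Psi(x),\Psi(y)\rangle$ and
\[
S=\iint k\,d\theta\,d\theta,\qquad \Sigma_q=\int\Psi\otimes\Psi\,dq,\qquad V(q)^2=\|\Sigma_q\|_{\mathrm{HS}}^2=\iint k^2\,dq\,dq .
\]
From the sample points $x_i$ we form
\begin{equation}\label{T}
T=\frac1{n^2}\sum_{i\ne j}k(x_i,x_j)-\frac2n\sum_i\int k(x_i,y)\,d\nu(y)+\iint k\,d\nu\,d\nu .
\end{equation}
Let $\mathcal I_1,\mathcal I_2$ be the single and double integrals against the compensated Poisson process. Then $T=S+T_1+T_2$, where $T_1=\frac2n\mathcal I_1(\langle\Psi,\theta(\Psi)\rangle)$ and $T_2=n^{-2}\mathcal I_2(k)$. These two terms are centered and uncorrelated, with
\begin{equation}\label{var}
\Var T_1\le\frac4n\|\Sigma_q\|_{\mathrm{op}}\,S,\qquad \Var T_2=\frac{2V(q)^2}{n^2}.
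\end{equation}

\begin{lemma}\label{cheb}
Suppose that $V(q)\le v+\sqrt{aS}$ for all $q$, and let $s_0\ge v/n+a/n^2$. Then $\Var T\le C(s_0^2+s_0^{1/2}S^{3/2})$, and we can certify $S\le C_\gamma s_0$ with error $\gamma$.
\end{lemma}

\begin{proof}
Insert $\|\Sigma_q\|_{\mathrm{op}}\le V(q)\le n(s_0+\sqrt{s_0S})$ in (\ref{var}). Reject when $T>C_\gamma s_0/2$, and apply Chebyshev's inequality.
\end{proof}

We also need a central limit theorem.

\begin{theorem}[Peccati and Taqqu, 2008]\label{clt}
Let $\mu_n$ be finite measures and $f_n$ bounded symmetric kernels with $2\iint f_n^2\,d\mu_n^2=1$. Suppose that
\[
\iint f_n^4\,d\mu_n^2,\qquad \int\Big(\int f_n(x,y)^2d\mu_n(y)\Big)^2d\mu_n(x),\qquad \iint\Big(\int f_n(x,z)f_n(y,z)\,d\mu_n(z)\Big)^2d\mu_n^2
\]
all tend to zero. Then the double integral of $f_n$ against a compensated Poisson process of intensity $\mu_n$ converges in law to $N(0,1)$.
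\end{theorem}

The original statement uses a fixed non-atomic intensity. It covers this version, because each $\mu_n$ is an image of Lebesgue measure on an interval.

\section{Removing Regularity Assumptions}

The following proposition lets us replace an arbitrary null by one with a step density.

\begin{proposition}\label{small}
Let $d\ge4$. If the absolutely continuous part of $\nu$ has mass at most $\eta$, where $0<\eta<1$, then $\limsup_nR_n(\nu,\gamma)/\delta_n\le C_\gamma\eta^{1/8}$.
\end{proposition}

For $d\ge5$ we use the chaining tester of Deng, Li and Wu, written as a single kernel.

\begin{lemma}\label{chain}
Let $d\ge5$ and $t>0$. For large $n$, choose $J$ with $r_J\le t\delta_n<2r_J$. There is a kernel satisfying Lemma~\ref{cheb} with $s_0=C(t^{2-d/2}+t^{2-d})\delta_n^2$, such that
\[
\|\theta\|\le C\sqrt S+Ct\delta_n\,\nu(X).
\]
The last term can be dropped if $\theta$ is carried by a set with at most one point in each cube of $\calD_J$. If $\nu$ is fixed and carried by a compact null set, we can take $s_0=o(\delta_n^2)$.
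\end{lemma}

\begin{proof}
Let $|\theta|_j=\sum_{Q\in\calD_j}|\theta(Q)|$. Approximate $f$ on each cube by its value at one point, and telescope. This gives
\[
\|\theta\|\le C\sum_{j=0}^Jr_j|\theta|_j+Cr_J|\theta|(X),
\]
without the last term in the special case. Also $|\theta|(X)\le2\nu(X)+|\theta|_0$.

Merge all $\nu$-null cubes of $\calD_j$ into one cell. This does not change $|\theta|_j$. Let $N_j$ be the number of resulting cells and put
\[
k_j=\sum_Q\frac{1_Q\otimes1_Q}{\nu(Q)+1/N_j}.
\]
For this kernel, $|\theta|_j^2\le3S_j$ and $V_j(q)\le\sqrt{N_j}+\sqrt{N_jS_j}$.

Take $k=\sum_{j\le J}\lambda_jk_j$ with $\lambda_j=r_j^2(J-j+1)^2$. By Cauchy--Schwarz, $\sum r_j|\theta|_j\le C\sqrt S$, and Lemma~\ref{cheb} applies with $v=\sum\lambda_j\sqrt{N_j}$ and $a=\sum\lambda_jN_j$. Since $N_j\le r_j^{-d}$ and $d\ge5$, we have $v\le Cr_J^{2-d/2}$ and $a\le Cr_J^{2-d}$. For a compact null set, $N_j=o(r_j^{-d})$.
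\end{proof}

\begin{proof}[Proof of Proposition~\ref{small} for $d\ge5$]
Write $\nu=\nu_1+\nu_2$, where $\nu_1$ is carried by a compact null set and $\nu_2(X)\le2\eta$. Apply Lemma~\ref{chain} to $\nu_1$ with arbitrarily small $t$, and to $\nu_2$ with $t=\eta^{-1/2}$. Combine the bounds by Lemma~\ref{split}.
\end{proof}

In dimension four chaining loses a power of $\ln n$, so we use a Carleson estimate instead.

\begin{proof}[Proof of Proposition~\ref{small} for $d=4$]
Let $B(z,r)$ be the closed ball in the supremum norm, and let $X'=[-1,2]^4$. Put $\phi_j=r_j^{-4}1_{B(0,r_j/2)}$ and $\theta_j=\phi_j*\theta$, and define $\nu_j,q_j$ in the same way. If $\sigma_j$ is uniform on $\{\pm r_j/2\}^4$, then $\phi_{j-1}=\phi_j*\sigma_j$ almost everywhere.

Choose $J$ with $r_J\asymp n^{-1/2}$, and let $j_0$ be a constant to be fixed below. For a $1$-Lipschitz $f$ with $|f|\le H$, set $g_j=f-\sigma_j*f$. Then
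\begin{equation}\label{tele}
\theta(f)\le\int f\theta_{j_0}+\sum_{j_0<j\le J}\int_{X'}g_j\theta_j+r_J|\theta|(X).
\end{equation}

\emph{The Carleson estimate.} For every dyadic cube $Q$ of side $r_i$,
\begin{equation}\label{carl}
\sum_{j\ge i}r_j^{-2}\int_Qg_j^2\le C|Q|.
\end{equation}
To see this, subtract a constant from $f$ and multiply by a cutoff, to get a $C$-Lipschitz function supported in $3Q$ with the same $g_j$ on $Q$. Then use Plancherel's identity and $\sum_jr_j^{-2}|1-\hat\sigma_j(\xi)|^2\le C|\xi|^2$.

Define
\[
w_j(z)=\big(\eta+r_j^{-4}\nu(B(z,2r_j))\big)^{2/3},\qquad \mathcal M(x)=\sup_{j>j_0}r_j^{-4}\nu(B(x,3r_j)).
\]
For $j>j_0$, we have $w_j(z)\le(\eta+\mathcal M)^{2/3}$ on the whole dyadic cube of side $r_j$ containing $z$. Apply (\ref{carl}) to the maximal dyadic cubes in $X'$ on which $(\eta+\mathcal M)^{2/3}>\lambda$, and integrate over $\lambda$. This gives
\[
\sum_{j>j_0}r_j^{-2}\int_{X'}g_j^2w_j\le C\int_{X'}(\eta+\mathcal M)^{2/3}.
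\]
The right side is finite by the weak $(1,1)$ maximal inequality. As $j_0\to\infty$, $\mathcal M$ decreases to $6^4\rho$ almost everywhere. We can therefore fix $j_0$ so that the right side is at most $C\eta^{2/3}$.

Use the features $\Psi(x)=(r_jw_j(z)^{-1/2}\phi_j(z-x))_{j_0<j\le J,\,z\in X'}$, for which $S=\sum_jr_j^2\int\theta_j^2/w_j$. By (\ref{tele}) and Cauchy--Schwarz,
\begin{equation}\label{crude}
\|\theta\|\le C\eta^{1/3}\sqrt S+C\|\theta_{j_0}\|_2+Cn^{-1/2}.
\end{equation}

\emph{The variance.} For $i\le j$, the integral $\int\phi_i(z-x)\phi_j(z'-x)\,dq(x)$ is at most $r_i^{-4}q_j(z')$. It vanishes unless $z\in B(z',r_i)$, and in that case
\[
w_i(z)\ge\tilde w_i(z'):=\big(\eta+r_i^{-4}\nu(B(z',r_i))\big)^{2/3}.
\]
Hence
\[
V(q)^2\le C\sum_{j_0<i\le j\le J}\frac{r_j^2}{r_i^2}\int\frac{\nu_j^2+\theta_j^2}{w_j\tilde w_i}.
\]
The terms with $\theta_j$ sum to at most $C\eta^{-2/3}nS$. For the other terms, use $\nu_j\le w_j^{3/2}$ and $\nu_j\le(r_i/r_j)^4\tilde w_i^{3/2}$ to get
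\[
\int\frac{\nu_j^2}{w_j\tilde w_i}\le\Big(\frac{r_i}{r_j}\Big)^{4/3}\int\nu_j\tilde w_i^{-1/2}.
\]
Moreover,
\[
\int\nu_j\tilde w_i^{-1/2}\le r_i^{4/3}\int\nu(B(x,r_i/2))^{-1/3}d\nu(x)\le r_i^{4/3}\sum_{Q\in\calD_{i+1}}\nu(Q)^{2/3}\le C.
\]
Thus $V(q)^2\le CL+C\eta^{-2/3}nS$. For large $n$, Lemma~\ref{cheb} certifies $S\le C_\gamma\delta_n^2$, and (\ref{linear}) certifies $\|\theta_{j_0}\|_2=o(\delta_n)$. Now apply (\ref{crude}).
\end{proof}

A \emph{step null} is a measure $\nu=\rho\,dx$ of mass at most $2$ such that $\rho$ is positive and constant on each cube of some $\calD_j$. In the next two sections $\nu$ is a fixed step null and $I=I(\nu)$. There, constants $C$ may depend on all parameters fixed before $n\to\infty$, while $C_d$ depends only on $d$.

\section{Wasserstein Identity Testing in Dimension Four}\label{four}

Fix $t>0$ and put $\mu=2\pi t^2/I^{3/2}$. We show in two steps that the best error probability at distance $t\delta_n$ tends to $\Phi(-\mu/2)$. Solving $\mu=2z_\alpha$ for $t$ then gives (\ref{limit}) for step nulls.

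\subsection{The Upper Bound}

Fix $b\in C_c^\infty(\R^4)$ with $b\ge\rho^{1/3}$ on $X$, and put $\mu_b=2\pi t^2/(\sqrt I\,\|b\|_2^2)$. We can make $\|b\|_2^2$ arbitrarily close to $I$, and hence $\mu_b$ arbitrarily close to $\mu$. Fix also $\tilde b\in C_c^\infty(\R^4)$ equal to $1/b$ on $X$.

Let $M=L^{1/10}$, $K=M\sqrt n$ and $\langle\xi\rangle^2=1+|\xi|^2$. Define
\[
\hat G(\xi)=\frac{1+M\langle\xi\rangle^{-2}}{\langle\xi\rangle^2\,(1+|\xi|^2/K^2)^2},\qquad G(x)=\frac1{(2\pi)^4}\int\hat G(\xi)e^{i\xi\cdot x}d\xi .
\]
This is the Coulomb potential $1/(4\pi^2|x|^2)$, modified at the smallest and largest scales.

\begin{algorithm}[h]
\caption{Coulomb Tester}\label{coulomb}
\begin{algorithmic}[1]
\REQUIRE The null $\nu$, the parameter $t$, and a Poisson sample of intensity $nq$.
\STATE Compute $T$ from (\ref{T}) with $k(x,y)=\tilde b(x)G(x-y)\tilde b(y)$.
\STATE Set $Z=nT/(\sqrt2\,V(\nu))$.
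\RETURN Reject if $Z>\mu_b/2$, and accept otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{signal}
Uniformly in $q$, $\|\theta\|\le(\|b\|_2+o(1))\sqrt S+Cn^{-1/2}$.
\end{lemma}

\begin{proof}
Let $f$ be $1$-Lipschitz with $|f|\le H$. Let $f_r$ be a smooth mollification of $f$ at scale $r=n^{-1/2}$, and put $u=bf_r$. Let $A$ be the Fourier multiplier $(1+M\langle\xi\rangle^{-2})^{-1/2}$. By Cauchy--Schwarz in frequency space,
\[
|\theta(f_r)|=\Big|\int u\tilde b\,d\theta\Big|\le\sqrt S\;\big\|A(1-K^{-2}\Delta)(u,\nabla u)\big\|_2 .
\]
Write $(u,\nabla u)=(0,b\nabla f_r)+f_r\cdot(b,\nabla b)$. The first summand has $L_2$ norm at most $\|b\|_2$, and the second is bounded in $H^1$. The symbol of $A$ is at most $\min\{1,\langle\xi\rangle/\sqrt M\}$, and $\|\Delta(u,\nabla u)\|_2\le Cr^{-2}$. The norm above is therefore at most $\|b\|_2+CM^{-1/2}+CM^{-2}$.

Taking $f$ constant gives $|\theta(X)|\le C\sqrt S$. Finally, $|\theta(f-f_r)|\le r(4+|\theta(X)|)$.
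\end{proof}

\begin{lemma}\label{noise}
We have $L/C\le V(\nu)^2\le(1+o(1))IL/(8\pi^2)$, and
\[
\|k\|_\infty\le CM^2n,\qquad \|\Sigma_\nu\|_{\mathrm{op}}\le CM,\qquad \|\Sigma_q-\Sigma_\nu\|_{\mathrm{HS}}^2\le CM^2nS .
\]
\end{lemma}

\begin{proof}
The unit sphere in $\R^4$ has area $2\pi^2$. Hence
\[
\int G^2=\frac{2\pi^2\ln K+O(M^2)}{(2\pi)^4}=(1+o(1))\frac L{8\pi^2}.
\]
Young's inequality gives $V(\nu)^2\le\int G^2\cdot\int_X\rho^2b^{-4}\le I\int G^2$. Since $\int|x|^2G^2=(2\pi)^{-4}\int|\nabla\hat G|^2=O(M^2)$, all but $o(L)$ of $\int G^2$ comes from $|x|\le1/4$. This gives the lower bound on $V(\nu)$. The next two bounds follow from $\int\hat G\le CK^2$ and $\hat G\le1+M$.

The function $\hat G$ is radially decreasing, and $\hat G(\xi/2)\le2^8\hat G(\xi)$. Therefore
\[
(\hat G*\hat G)(\xi)\le2\hat G(\xi/2)\int\hat G\le CK^2\hat G(\xi).
\]
It follows that
\[
\iint k^2\,d\theta\,d\theta\le CK^2\int\hat G\,\big|\widehat{\tilde b^2\theta}\big|^2\le CK^2\int\hat G\,\big|\widehat{\tilde b\theta}\big|^2\le CK^2S.
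\]
The middle step uses Minkowski's inequality, the bound $\hat G(\xi)\le C\langle\zeta\rangle^8\hat G(\xi-\zeta)$, and the rapid decay of the Fourier transform of $\tilde b$.
\end{proof}

Let $N$ denote a standard normal variable.

\begin{lemma}\label{shift}
Under the null, $Z$ converges in law to $N$. For every bounded nondecreasing $\varphi$,
\[
\liminf_n\ \inf_{q:\|\theta\|\ge t\delta_n}\E_q\varphi(Z)\ge\E\varphi(N+\mu_b).
\]
\end{lemma}

\begin{proof}
Take any sequence $q=q_n$, and put $s=\E_qZ=nS/(\sqrt2V(\nu))$. By Lemma~\ref{noise},
\[
V(q)/V(\nu)=1+o(1)\sqrt s,\qquad \|\Sigma_q\|_{\mathrm{op}}/V(\nu)=o(1)(1+\sqrt s).
\]
If $s\to\infty$, then (\ref{var}) gives $\Var Z=o(s^2)$, so $Z\to\infty$ in probability.

If $s$ stays bounded, the contribution of $T_1$ to $Z$ vanishes. Apply Theorem~\ref{clt} with $\mu_n=nq$ and $f_n=k/(\sqrt2\,nV(q))$. Since $\int k(x,y)^2dq(y)\le\|\Sigma_q\|_{\mathrm{op}}\|k\|_\infty$, its three quantities are at most
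\[
\frac{\|k\|_\infty^2}{n^2V(q)^2},\qquad \frac{\|\Sigma_q\|_{\mathrm{op}}\|k\|_\infty}{nV(q)^2},\qquad \frac{\|\Sigma_q\|_{\mathrm{op}}^2}{V(q)^2}.
\]
All three vanish, because $M^4=o(L)$. Hence $Z-s$ converges in law to $N$.

By Lemmas~\ref{signal} and~\ref{noise}, $\|\theta\|\ge t\delta_n$ implies $s\ge\mu_b-o(1)$. Passing to subsequences finishes the proof.
\end{proof}

Both errors of Algorithm~\ref{coulomb} are thus at most $\Phi(-\mu_b/2)+o(1)$.

\subsection{Lower Bound by Random Triangle Waves}

Fix a small $\eta>0$ and a large integer $J$. Let $u(s)=\sum_{m\ne0}u_me^{ims}$ be a real trigonometric polynomial with
\[
|u'|\le1,\qquad 1-\eta\le\sum m^2|u_m|^2\le1 .
\]
For example, $u'$ can be a Fej\'er mean of a square wave. Let $\chi\in C_c^\infty((0,1)^4)$ satisfy $0\le\chi\le1$ and $\int\chi^2\ge1-\eta$, and let $\chi_Q$ be its affine copy on a cube $Q$.

Let $\Lambda$ be the largest power of two with $\Lambda^{J+1}\le\sqrt n$. A \emph{cell of level $j$} is a dyadic cube of side $\Lambda^{-j}$, where $1\le j\le J$. Going through the levels in increasing order, activate each cell that is not inside an active cell independently with probability $1/(J-j+1)$. The active cells partition $X$, and each cell is active with probability $1/J$.

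For each cell $Q$ of level $j$, choose independently a fair sign $\sigma$, a uniform phase $\vartheta\in[0,2\pi)$, and a frequency $\kappa\in\R^4$. The direction of $\kappa$ is uniform, and $\log_\Lambda|\kappa|$ is uniform on $[j+\eta,j+1-\eta]$. With $a=t\delta_n/((1-\eta)^3I)$, put
\[
f_Q=\sigma\chi_Q\,\frac{u(\kappa\cdot x+\vartheta)}{|\kappa|},\qquad h_Q=-a\sigma\rho^{-1/3}\chi_Q\,|\kappa|\,u''(\kappa\cdot x+\vartheta).
\]
Let $f$ and $h$ be the sums over the active cells, and let $q=(1+h)\nu$. For large $n$ this is a positive measure, because $|h|\le CL^{1/4}\Lambda^{-\eta}$.

\begin{lemma}
For large $n$, every outcome satisfies $\|q-\nu\|\ge t\delta_n$.
\end{lemma}

\begin{proof}
In each cell, $|\kappa|$ times the side length is at least $\Lambda^\eta$. So $f$ is $(1+o(1))$-Lipschitz, and $\|f\|_\infty\to0$. The periodic function $-uu''$ has mean $\sum m^2|u_m|^2$. Consequently $\int fh\rho\ge(1-o(1))(1-\eta)^2aI$.
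\end{proof}

Let $\mathcal L_n$ be the likelihood ratio of this mixture with respect to the null.

\begin{lemma}\label{second}
$\limsup_n\E_\nu\mathcal L_n^2\le e^{\tilde\mu^2}$, where $\tilde\mu^2=\mu^2\,\dfrac{J+1}{J(1-2\eta)(1-\eta)^{12}}$.
\end{lemma}

\begin{proof}
For Poisson samples, $\E_\nu\mathcal L_n^2=\E\exp(n\int hh'\rho)$, where $h'$ is an independent copy of $h$.

Consider first two nested cells of different levels, and rescale the smaller one to the unit cube. There the wave of the larger cell has derivatives of each order bounded uniformly in $n$. The wave of the smaller cell is $\chi$ times a finite sum of plane waves of frequency at least $\Lambda^\eta$. Repeated integration by parts shows that all such pairs together contribute $O(n\Lambda^{-A})$ to the exponent, for every $A$. This is $o(1)$, since $\Lambda$ grows like a power of $n$.

A cell $Q$ of level $j$ that is active in both copies contributes $D_Q=n\int h_Qh_Q'\rho$. Given the two partitions, these variables are independent and symmetric. They satisfy
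\[
|D_Q|\le C\sqrt L\,\Lambda^{2j+2-2\eta-4j}=o(1),
\]
so $\E e^{D_Q}\le\exp((\frac12+o(1))\E D_Q^2)$.

Averaging over the phase gives $\E h_Q(x)h_Q(y)=a^2\rho^{-2/3}\chi_Q(x)\chi_Q(y)\Gamma(x-y)$, where
\[
\Gamma(z)=\sum_mm^4|u_m|^2\,\Gamma_1(mz),\qquad \Gamma_1(z)=\E|\kappa|^2e^{i\kappa\cdot z}.
\]
Put $\ell=(1-2\eta)\ln\Lambda$. On its annulus, $\kappa$ has density $1/(2\pi^2\ell|\kappa|^4)$. By Plancherel's identity, $\|\Gamma_1\|_2^2=8\pi^2/\ell$. In dimension four, $\|\Gamma_1(m\,\cdot)\|_2=m^{-2}\|\Gamma_1\|_2$, and therefore $\|\Gamma\|_2\le\|\Gamma_1\|_2$. Thus
\[
\E D_Q^2\le n^2a^4\,\frac{8\pi^2}{\ell}\int_Q\rho^{2/3}.
\]

The sum of $\int_Q\rho^{2/3}$ over the cells active in both copies is at most $I$ and has mean $I/J$. Its variance is $O(\Lambda^{-4})$, because different cells of level one are independent. The factor $n^2a^4/\ell$ is bounded, and $\ln\Lambda\sim L/(J+1)$. By bounded convergence,
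\[
\limsup_n\ \ln\E_\nu\mathcal L_n^2\le\lim_n\frac{4\pi^2n^2a^4I}{\ell J}=\tilde\mu^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound]
For $A\ge1$ let $\varphi(z)=\min\{A,\exp(\mu_bz-\mu_b^2/2)\}$. Lemmas~\ref{shift}--\ref{second} give
\[
\limsup_n\E_\nu(\mathcal L_n-\varphi(Z))^2\le e^{\tilde\mu^2}-2\E\varphi(N+\mu_b)+\E\varphi(N)^2 .
\]
As $A\to\infty$, the right side tends to $e^{\tilde\mu^2}-e^{\mu_b^2}$. The two errors of any test sum to at least $\E_\nu\min\{1,\mathcal L_n\}$, and $\E\min\{1,\varphi(N)\}=2\Phi(-\mu_b/2)$. The sum of the errors is therefore at least
\[
2\Phi(-\mu_b/2)-\big(e^{\tilde\mu^2}-e^{\mu_b^2}\big)^{1/2}-o(1).
\]
Let $\mu_b\to\mu$, $\eta\to0$ and $J\to\infty$.
\end{proof}

\section{Wasserstein Identity Testing in Higher Dimensions}\label{five}

Let $d\ge5$. We first describe the limiting problem, in which only pairs of points are observed.

\begin{definition}[Pair Experiment]
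For a finite measure or density $\xi$ on $X$, let $\omega(\xi)$ be the supremum of $(\xi-\calU)(f)$ over $1$-Lipschitz functions $f$ vanishing at the center of $X$.

A \emph{pattern} is a uniformly bounded random function $\xi:X\to[0,\infty)$ with $\E\xi\equiv1$. Put $w(\xi)=\E\omega(\xi)$ and $g_\xi(x,y)=\E\xi(x)\xi(y)$.

In the \emph{pair experiment} with parameter $Y$, we observe a Poisson process on $X\times X$ of intensity $Yg_\xi$. The null is $\xi\equiv1$. Let $w^*(Y,\alpha)$ be the infimum of all $w$ for which some test has both errors at most $\alpha$ against all patterns with $w(\xi)\ge w$.
\end{definition}

Let $\underline c(\alpha)$ and $\overline c(\alpha)$ be the lower and upper limits of $(2Y)^{1/d}w^*(Y,\alpha)$ as $Y\to\infty$.

The dependence on $\nu$ comes from the choice of cells. Given $Y$, put $\ell=(2Y/(In^2))^{1/d}$. Tile each dyadic cube on which $\rho$ is constant by equal cubical cells $Q$ of side
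\[
\ell_Q=(1+o(1))\,\ell\,\rho^{-1/(d-1)}.
\]
Let $m_Q=\nu(Q)\asymp n^{-2}$, $y_Q=(nm_Q)^2/2$ and $\pi_Q=y_Q/\sum_{Q'}y_{Q'}$. Direct substitution gives
\begin{equation}\label{cells}
\sum_Qy_Q\to Y,\qquad m_Q\ell_Q=(1+o(1))\,\ell I\,\pi_Q,\qquad \ell I=(2Y)^{1/d}I^{1-1/d}\delta_n .
\end{equation}
So each cell has the same share in the transport cost as in the number of pairs.

The \emph{pair process} of a sample has one point in $X\times X$ for each cell with exactly two sample points. It is obtained by ordering those two points at random and mapping the cell affinely onto $X$. Under the null, the pair process converges in total variation to the Poisson process of intensity $Y$, and with probability $1-O(1/n)$ no cell has three points.

\subsection{The Upper Bound}

\begin{lemma}\label{up}
If $\alpha'>\alpha$, then $\limsup_nR_n(\nu,\alpha')/\delta_n\le\underline c(\alpha)I^{1-1/d}$.
\end{lemma}

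\begin{proof}
Fix small $\gamma,\eta>0$ with $\alpha+3\gamma<\alpha'$. Fix $Y\ge1$, a number $w>w^*(Y,\alpha)$, and a corresponding test $\psi$ for the pair experiment.

Let $\xi_Q^0$ be the measure $q|_Q/m_Q$ mapped onto $X$. Let $\bar\theta$ be obtained from $\theta$ by moving the mass of each cell to its center. Then
\begin{equation}\label{local}
\|\theta\|\le\|\bar\theta\|+\sum_Qm_Q\ell_Q\,\omega(\xi_Q^0).
\end{equation}
Fix $j$ with $2\sqrt d\,r_j\le\eta w$. Let $\xi_Q$ be the density obtained by averaging $\xi_Q^0$ over the cubes of $\calD_j$. The tester replaces $\xi_Q^0$ by $\xi_Q$ by resampling each point uniformly within its subcell.

The tester first certifies two statements, each with error $\gamma$:
\begin{equation}\label{certs}
\|\bar\theta\|\le C'Y^{-\frac{d-4}{4d}}\delta_n,\qquad \Big\|\sum_Q\pi_Q\xi_Q-1\Big\|_\infty\le n^{-1/4}.
\end{equation}
The first uses Lemma~\ref{chain} on the cell centers with $t\asymp Y^{1/d}$, so $C'$ does not depend on $Y$, $w$ or $\eta$. The second uses (\ref{linear}) and $\pi_Q/m_Q=O(1)$. The tester also rejects if
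\begin{itemize}
\item some cell has at least three points,
\item the pair process has more than $Y/\gamma$ points, or
\item $\psi$ rejects the pair process.
\end{itemize}
Its error under the null is at most $\alpha+3\gamma+o(1)$.

Now take a sequence $q=q_n$ that satisfies (\ref{certs}) and
\[
\|\theta\|\ge(1+3\eta)\,w\,\ell I+C'Y^{-\frac{d-4}{4d}}\delta_n.
\]
By (\ref{cells}) and (\ref{local}), $\sum\pi_Q\omega(\xi_Q)\ge(1+\eta)w$ for large $n$.

Put $c_Q=nq(Q)$, and call $Q$ \emph{heavy} if $c_Q>n^{-1/8}$. A Poisson variable of mean $c$ is at most two with probability at most $\exp(-\min\{c,c^3\}/C)$. So if the heavy cells have total $q$-mass at least $n^{-1/2}$, the tester rejects with probability $1-o(1)$. Assume that their mass is smaller.

Let $\lambda(c)=c-\ln(1+c)$. Differentiation shows that $\lambda(c)\ge c^2/(2+2c)$. Hence
\[
e^{-c}(1+c)=e^{-\lambda(c)},\qquad e^{-c}c^2/2\le\lambda(c)e^{-\lambda(c)}.
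\]
The left sides are the probabilities that a cell has at most one point and exactly two points, respectively. Put $\tau_Q=2\lambda(c_Q)/c_Q^2\le1$, with $\tau_Q=1$ if $c_Q=0$. By independence of the cells, the law of the pair process, restricted to the event that no cell has three points, is at most the law of a Poisson process of intensity
\[
\sum_Qy_Q\tau_Q\,\xi_Q\otimes\xi_Q .
\]

Let $\xi'$ equal $\sqrt{\tau_Q}\,\xi_Q$ with probability $\pi_Q$. We have $\tau_Q\to1$ uniformly over the cells that are not heavy, and the heavy cells have vanishing mass. So $\sum\pi_Q(1-\sqrt{\tau_Q})\|\xi_Q\|_1\to0$. Since $j$ is fixed, $\E\xi'\to1$ uniformly on $X$. It follows that $\xi=\xi'/\E\xi'$ is a pattern with $w(\xi)\ge w$ for large $n$, and that the intensity above is $(1+o(1))Yg_\xi$ uniformly.

Along a subsequence on which the total intensity is bounded, $\psi$ accepts this Poisson process with probability at most $\alpha+o(1)$. Along a subsequence on which it diverges, the process has more than $Y/\gamma$ points with probability $1-o(1)$. We conclude that
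\[
\limsup_nR_n(\nu,\alpha')/\delta_n\le(1+3\eta)(2Y)^{1/d}w\,I^{1-1/d}+C'Y^{-\frac{d-4}{4d}}.
\]
Let $\eta\to0$ and $w\downarrow w^*(Y,\alpha)$, and then take the lower limit in $Y$.
\end{proof}

\subsection{Lower Bound by Gluing Patterns}

We would like to put independent copies of a hard pattern in the cells. The obstacle is that their optimal Lipschitz functions need not agree on common faces. We remove it without revealing more to the tester.

Call a pattern \emph{flat} if $\E\big(\int_B(\xi-1)\big)^2\le Y^{-0.45}$ for every axis-parallel box $B\subset X$.

\begin{lemma}[Gluing]\label{glue}
Fix $t>0$ and a small $\eta>0$. For every large $Y$ there is $Y'$ with the following property. Each flat pattern $\xi$ with $w(\xi)\ge w:=t(2Y)^{-1/d}$ yields a pattern $\zeta$ and a random $1$-Lipschitz function $F$ vanishing on $\partial X$, such that:
\begin{itemize}
\item[(a)] $(2Y')^{1/d}\,\E\int F(\zeta-1)\ge(1-C_d\eta)\,t$;
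\item[(b)] one randomized map, which does not depend on $\xi$, turns a Poisson process of intensity $Yg_\xi$ into one of intensity $Y'g_\zeta$, and turns intensity $Y$ into intensity $Y'$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $h=\xi-1$, extended by zero. Let $f$ attain $\omega(\xi)$, and extend it to a $1$-Lipschitz function on $\R^d$. Put $X^+=[-2\eta,1+2\eta]^d$. Let $\mathcal B$ be a finite $\eta^2$-net, in the supremum norm, of the $1$-Lipschitz functions on $X^+$ that vanish at its center.

\emph{Boundary values.} With probability $1-\eta$, let $b\in\mathcal B$ be nearest to $f$. With probability $\eta$, let $b$ be uniform in $\mathcal B$ and independent of $\xi$. Each value of $b$ then has probability at least $\eta/|\mathcal B|$.

Let $v$ be independent and uniform in $[-\eta^2,\eta^2]^d$, and put $h_v=h(\cdot-v)$ and $\bar h_b=\E[h_v\mid b]$. Averaging over $v$ integrates $h$ over a box. Flatness and Cauchy--Schwarz therefore give
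\[
\|\bar h_b\|_\infty\le C_{d,\eta}Y^{-0.225}=o(w)\qquad(Y\to\infty),
\]
where we used $1/d\le0.2$. Let $b'$ be an independent copy of $b$, and define
\[
h'=(1-\eta)\,(h_v-\bar h_b+\bar h_{b'}).
\]
For large $Y$ we have $h'\ge-1$. The term $\bar h_{b'}$ restores exactly the covariance removed with $\bar h_b$, so
\begin{equation}\label{cov}
\E[h'\mid b]=0,\qquad \E\,h'\otimes h'=(1-\eta)^2\,\E\,h_v\otimes h_v .
\end{equation}

Let $\chi:X^+\to[0,1]$ be a $(1/\eta)$-Lipschitz cutoff that equals one on $[-\eta,1+\eta]^d$ and zero on $\partial X^+$. If $b$ was chosen nearest to $f$, set $f'=\chi f(\cdot-v)+(1-\chi)b$. Otherwise set $f'=b$. In both cases $f'$ is $(1+C_d\eta)$-Lipschitz and equals $b$ on $\partial X^+$. The second case contributes zero to $\E\int f'h_v$. Hence, for large $Y$,
\[
\E\int f'h'=(1-\eta)^2w(\xi)+o(w)\ge(1-3\eta)w .
\]

\emph{The block.} Arrange $M^d$ copies of $X^+$ in a cube of side $D=M(1+4\eta)$, with adjacent copies mirror images of each other. Draw one $b$ for the whole block. Given $b$, put independent copies of $(h',f')$ in the $M^d$ pieces.

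The functions $f'$ agree on common faces, so they form a $(1+C_d\eta)$-Lipschitz function bounded by $C_d$. Truncate it so that its absolute value is at most the distance to the boundary of the block. This changes it in at most $C_dM^{d-1}$ pieces, each of which has $\E\int|h'|\le C_d$. If $M$ is large in terms of $w$ and $\eta$, its expected integral against the perturbation remains at least $(1-4\eta)wM^d$.

Rescale the block to $X$ and normalize the Lipschitz constant. We obtain $\zeta$ and $F$ with
\[
\E\int F(\zeta-1)\ge(1-C_d\eta)\,wM^dD^{-d-1}.
\]
This is (a) for $Y'=YD^{2d}M^{-d}$.

\emph{The simulation.} By (\ref{cov}), $g_\zeta=1$ for two points in different pieces. Within one piece it is $1+(1-\eta)^2\E\,h_v\otimes h_v$. Given the observed process, shift each of its points by an independent copy of $(v,v)$, keep it with probability $(1-\eta)^2$, and place it in a uniformly random piece. Under the null, the resulting intensity is at most $YM^{-d}$. Add an independent Poisson process that raises the null intensity to this constant on the square of the block. After rescaling, this proves (b).
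\end{proof}

\begin{lemma}\label{low}
If $\alpha'<\alpha$, then $\liminf_nR_n(\nu,\alpha')/\delta_n\ge\overline c(\alpha)I^{1-1/d}$.
\end{lemma}

\begin{proof}
Fix $0<t<\overline c(\alpha)$, a small $\eta>0$, and $\alpha''\in(\alpha',\alpha)$. Choose a large $Y$ with $w:=t(2Y)^{-1/d}<w^*(Y,\alpha)$.

\emph{A finite hard family.} In the pair experiment, consider the test that rejects if some $B\times B$ contains more than $Y|B|^2+\frac12Y^{0.55}$ points. Boxes form a VC class, so under the null the largest deviation of such a count has expectation $O(\sqrt Y)$. If $\xi$ is not flat, then one of the counts has mean above $Y|B|^2+Y^{0.55}$. Both errors of this test against non-flat patterns thus tend to zero as $Y\to\infty$.

Consequently, for large $Y$, no test has errors at most $\alpha''$ against all flat patterns with $w(\xi)\ge w$. All the laws involved are absolutely continuous with respect to the null, and the set of tests is weak$^*$ compact. So the same is true for some finite family of these patterns.

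\emph{The alternatives.} For each $\xi$ in this family, take $\zeta$ and $F$ from Lemma~\ref{glue}. Use the cells of (\ref{cells}) with parameter $Y'$. Let $q$ have density $\rho\zeta_Q$ on $Q$, where the $(\zeta_Q,F_Q)$ are independent affine copies of $(\zeta,F)$. The functions $\ell_QF_Q$ form one $1$-Lipschitz function, which tends to zero uniformly. By (a), (\ref{cells}) and the law of large numbers,
\begin{equation}\label{far}
\|q-\nu\|\ge(1-C_d\eta)\,t\,I^{1-1/d}\delta_n
\end{equation}
with probability $1-o(1)$.

\emph{Only pairs carry information.} With $c_Q=nm_Q\asymp1/n$, the likelihood ratio of this mixture is, in cell coordinates,
\[
\mathcal L_n=\prod_Q\E\Big[e^{-c_Q\int(\zeta-1)}\prod_{x_i\in Q}\zeta(x_i)\Big].
\]
Put $\bar g=\iint(g_\zeta-1)$. The factor of a cell is
\[
\begin{cases}
1+\frac12c_Q^2\,\bar g+O(n^{-3})&\text{if it is empty},\\
1-c_Q\int(g_\zeta(x,y)-1)\,dy+O(n^{-2})&\text{if it has one point }x,\\
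g_\zeta(x,y)+O(n^{-1})&\text{if it has two points }x,y.
\end{cases}
\]
Under the null, the products of the first two kinds of factors converge in probability to $e^{Y'\bar g}$ and $e^{-2Y'\bar g}$. Hence
\[
\mathcal L_n-e^{-Y'\bar g}\prod_{\text{pairs}}g_\zeta(x,y)\to0
\]
in probability. The subtracted term is the likelihood ratio of the pair experiment. It is uniformly integrable and its mean tends to one. Since $\E_\nu\mathcal L_n=1$, the convergence holds in $L_1$.

Given a test for the original problem, take its conditional expectation under the null given the pair process. By the above, this is a test for the pair experiment with the same errors up to $o(1)$. By (b), it yields a test against the finite family.

If $R_n(\nu,\alpha')$ were below the right side of (\ref{far}) for arbitrarily large $n$, this test would have errors at most $\alpha'+o(1)<\alpha''$, a contradiction. Let $\eta\to0$ and $t\uparrow\overline c(\alpha)$.
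\end{proof}

\subsection{Existence of the Limit}

Lemmas~\ref{up} and~\ref{low} leave a small slack in the error probability. Let $c_d(\alpha)=\limsup_nR_n(\calU,\alpha)/\delta_n$. This function is nonincreasing, and it is finite by Lemma~\ref{chain}.

\begin{lemma}\label{cont}
The function $c_d$ is continuous on $(0,1/2)$.
\end{lemma}

\begin{proof}
Fix an integer $m\ge2$ and put $\eta=1/m$. A \emph{batch} is a Poisson sample of intensity $nq/m$.

\emph{A weak test from one batch.} Apply Lemma~\ref{chain} to one batch with a sufficiently small $t$, and normalize so that $s_0=1$. Then $\Var T\le C(1+S^{3/2})$, and $\|\theta\|\ge\eta\delta_n$ implies $S\ge s$ for some $s=s(\eta)>0$.

For a small $\lambda>0$, put $A=\lambda(T-s/2)$ and let $[A]$ be its truncation to $[-1,1]$. Reject with probability $(1+[A])/2$. Choose $S_1\ge s$ such that $\Var T\le10^{-3}(S-s/2)^2$ whenever $S\ge S_1$.
\begin{itemize}
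\item If $S\le S_1$, then $|[A]-A|\le A^2$ gives $\E[A]=\lambda(S-s/2)+O(\lambda^2)$.
\item If $S\ge S_1$, then $\Pr(A<\E A/2)\le0.004$ and $\E\min\{A_-,1\}\le10^{-3}\min\{\E A,1\}$. So $\E[A]\ge\frac14\min\{\E A,1\}$.
\end{itemize}
For small $\lambda$, this test therefore errs with probability at most $1/2-\kappa$, both under the null and whenever $\|\theta\|\ge\eta\delta_n$. Here $\kappa=\kappa(\eta)>0$.

\emph{Breaking ties.} Take any test that uses $m$ batches, and suppose that it errs with probability $e$ under one of these $q$. Run it on batches $1,\dots,m$ and on batches $2,\dots,m+1$. After $m$ such shifts the two runs would be independent. By a union bound, two consecutive runs disagree with probability at least $2e(1-e)/m$.

When the runs disagree, answer with the weak test on one further batch. The new error is at most $e-2\kappa e(1-e)/m$, which is increasing in $e$. Hence, for all sufficiently small $\gamma$,
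\[
c_d(\alpha-\gamma)\le(1+2\eta)\big(c_d(\alpha+\gamma)+\eta\big).
\]
Since $\eta$ can be arbitrarily small, $c_d$ has no jump at $\alpha$.
\end{proof}

Apply Lemmas~\ref{up} and~\ref{low} to $\calU$. Together with Lemma~\ref{cont}, they give $\underline c=\overline c=c_d$. In particular, $c_d$ does not depend on $H$. Applying the two lemmas to $\nu$ now proves (\ref{limit}) for step nulls.

To see that $c_d(\alpha)>0$, split $X$ into $k^d$ equal cubes with $k$ even, and let $\xi=1\pm\frac12$ independently on them. Then $w(\xi)\ge1/(C_dk)$. The two laws in the pair experiment are within total variation $Y\iint|g_\xi-1|=Yk^{-d}/4$. This is less than $1-2\alpha$ for some $k=O(Y^{1/d})$.

\section{Arbitrary Distributions and Manifolds}

\begin{proof}[Proof of Theorem~\ref{poisson}]
Let $\rho$ be the density of the absolutely continuous part of $\nu$. Choose a step null $\nu'=\rho'dx$ with $\|\rho-\rho'\|_1\le\eta$, and put $\nu_0=\min\{\rho,\rho'\}\,dx$. Lemma~\ref{split} gives
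\[
R_n(\nu',\alpha+\gamma)-R_n(\nu'-\nu_0,\gamma)\le R_n(\nu,\alpha)\le R_n(\nu',\alpha-\gamma)+R_n(\nu-\nu_0,\gamma).
\]
Apply Sections~\ref{four} and~\ref{five} to $\nu'$, and Proposition~\ref{small} to the two remainders. Note that $|I(\nu)-I(\nu')|\le\eta^{(d-2)/(d-1)}$. Let $n\to\infty$, then $\eta\to0$, and finally $\gamma\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $H=\sqrt d$, fix small $\gamma,\eta>0$, and let $n$ be large. If $R_n(p,\alpha-\gamma)<\veps$, then $n^*(p,\veps,\alpha)\le(1+\eta)n$, because that many samples simulate a Poisson sample with probability $1-o(1)$.

Conversely, suppose that $n^*(p,\veps,\alpha)\le(1-\eta)n$. Certify $|\theta(X)|\le C_\gamma n^{-1/2}$ by (\ref{linear}), and run the tester on $n^*$ of the sample points, which are independent with law $q/q(X)$. This gives
\[
R_n(p,\alpha+2\gamma)\le\veps+C_\gamma n^{-1/2}=\veps+o(\delta_n).
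\]

The equation $\veps=t\delta_n$ gives $n\sim t^2\veps^{-2}\sqrt{\ln(1/\veps)}$ for $d=4$, and $n=(t/\veps)^{d/2}$ for $d\ge5$. The theorem now follows from (\ref{limit}) and the continuity of $c_d$, with
\begin{equation}\label{beta}
\beta_d(\alpha)=c_d(\alpha)^{d/2}=\lim_{Y\to\infty}\sqrt{2Y}\;w^*(Y,\alpha)^{d/2}.
\end{equation}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{manifold}]
Define $R_n$ on the manifold with $H$ at least its diameter. It suffices to prove (\ref{limit}), because Lemma~\ref{split} and the preceding proof apply unchanged.

If the null is carried by a set $K$, then restricting the alternatives to $K$ changes $R_n$ by $O(1/n)$: reject whenever a point falls outside $K$. By covering the manifold with finitely many bi-Lipschitz charts, we see that Proposition~\ref{small} remains true.

Given $\eta>0$, choose disjoint compact sets $K_1,\dots,K_m$ whose union $K$ has $p$-mass at least $1-\eta$, each inside a $(1+\eta)$-bi-Lipschitz chart. Combine the charts into one map $F:K\to\R^d$ whose pieces have images at mutual distance at least $2H$. Let $0<h\le H$ be at most half the least distance between the $K_i$. By Lipschitz extension, every signed measure $\theta$ on $K$ satisfies
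\[
(1+\eta)^{-1}\|F_*\theta\|_{(h)}\le\|\theta\|\le(1+\eta)\|F_*\theta\|_{(H)},
\]
where the subscript is the bound on the test functions.

By scaling, Theorem~\ref{poisson} holds on any cube, and its limit is the same for both bounds. Also $I(F_*(p|_K))\to I(p)$ as $\eta\to0$. Lemma~\ref{split} and Proposition~\ref{small} account for the mass outside $K$.
\end{proof}

\section{Future Work}

Our limit theorem concerns a fixed distribution on a locally Euclidean space. It gives no rate of convergence, and it does not settle the question of Deng, Li and Wu for arbitrary metric spaces. It also leaves out $d\le3$, where the largest scales dominate and the problem is not local.

For $d\ge5$ it remains to evaluate $\beta_d(\alpha)$ and to find an explicit optimal test for the pair experiment. In dimension four we do not know the constant for a non-Euclidean norm, where the $H^{-1}$ bound need not be tight.

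\end{document}
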